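\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\tens}[1]{\bm{\mathsf{#1}}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle_F}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Short Proof of Exact Hankel Completion from Sparse
Limited-Aperture Data via Descent-Cone Contraction}
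\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Lu, and You proved that nuclear-norm minimization on a general Hankel
pencil $(A,B)$ recovers the Born data of $s$ point scatterers from
$O(\Gamma_{A,B}\mu_1c_{A,B}s\log^2N)$ random samples with probability at least
$1-N^{-10}$, where $N=|A+B|$. Their proof builds a dual certificate by the
golfing scheme.

This note gives a short, elementary proof of the same theorem. Each independent
batch of samples halves a bound on the expected width of the set of competing
descent directions. After logarithmically many batches, Markov's inequality
shows that no competitor remains. The proof needs no dual certificate, no
near-isometry on the tangent space, no entrywise estimate, and no Bernstein
inequality. A small modification, together with one use of the matrix Bernstein
inequality, also gives their stability theorem.
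\end{abstract}

\noindent\textbf{Keywords.} Point scatterers, limited aperture, low-rank Hankel
completion, nuclear norm, descent cone

\smallskip
\noindent\textbf{MSC codes.} 15A83, 35R30, 60B20, 94A12

\section{Introduction}\label{sec:intro}

In inverse acoustic scattering, one infers the structure of a medium from the
waves that it scatters \cite{ColtonKress}. For finitely many point scatterers in
a plane, the Born far field is a two-dimensional exponential sum, and the Hankel
matrices formed from its samples have low rank. Missing samples can therefore be
sought by minimizing a nuclear norm. Chen and Chi \cite{ChenChi} justified this
method for rectangular pencils, and related structured matrices were treated in
\cite{YeKimJinLee}. Li, Lu, and You \cite{LiLuYou} proved exact and stable
recovery for arbitrary finite pencils, as required by nonrectangular or
disconnected apertures.

The proofs in \cite{ChenChi,LiLuYou} use the dual-certificate method of
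Cand\`es and Recht \cite{CandesRecht}, implemented by the golfing scheme of Gross
\cite{Gross}; see also \cite{Recht,Chen}. In \cite{LiLuYou}, the residual is
followed in the Frobenius norm and in two fiber seminorms. This takes four
Bernstein estimates for each batch of samples and an entrywise bound on the
tangent projector. Uniqueness then requires a further near-isometry estimate for
the whole sample. For unstructured matrices, Hariri \cite{Hariri} and Yan et
al.\ \cite{YanEtAl} recently reached the optimal sampling rate by estimating high
moments of more elaborate certificates; the latter also iterate expectations over
independent batches. The usual alternative to certificates is to study the
descent cone directly \cite{CRPW,TroppBowling}. This is effective for
Gaussian-like measurements, but its standard form meets obstacles in completion
problems \cite{FuchsEtAl}.

We apply independent batches to the descent cone itself. For a descent
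direction, the normal component is bounded by the modulus of one fixed linear
functional. Hence the tangent error and the normal error of a batch are both
controlled by linear functionals of the direction. A single induction over all
linear functionals then handles the two errors, and it also yields uniqueness.

The note contains two results.
\begin{enumerate}
\item[(i)] We reprove the exact completion theorem
\cite[Theorem~4.4]{LiLuYou}, with the same hypotheses, sampling rate, and
probability, and with explicit constants. Only basic linear algebra and
elementary probability are assumed.
\item[(ii)] We obtain the stable completion theorem
\cite[Theorem~4.5]{LiLuYou} from the same induction in a weighted Euclidean
norm. Here we quote the matrix Bernstein inequality once.
\end{enumerate}

Several ingredients are borrowed. The batches and the one-step residual come
from golfing \cite{Gross}, in the Bernoulli form of \cite{CLMW}. The use of row
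and column norms is due to Chen \cite{Chen}, and their comparison with fiber
averages comes from \cite{ChenChi,LiLuYou}. Our three technical lemmas are
versions of known facts, and all three are proved in full. The new step is the
induction in Section~\ref{sec:proof-exact}, which replaces both the construction
of the certificate and its use.

\paragraph{Notation and organization}
We keep most of the notation of \cite{LiLuYou}. The symbol $\norm{\cdot}_2$
stands for the Euclidean norm of a vector and the spectral norm of a matrix. The
Frobenius and nuclear norms are $\norm{\cdot}_F$ and $\norm{\cdot}_*$, and
$\inner{\tens X}{\tens Y}=\tr(\tens X^*\tens Y)$. The largest Euclidean norm of
a row or column of $\tens M$ is $\norm{\tens M}_{\infty,2}$. Coordinate vectors
are written $\vect e_k$, and $\calP_\Omega$ sets the coordinates outside
$\Omega$ to zero. Logarithms without a subscript are natural.

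Section~\ref{sec:model} recalls the data and the convex programs,
Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:conclusion}
comments on their scope. Appendix~\ref{app:proofs} contains the proofs.

\section{Born data model and Hankel completion}\label{sec:model}

\subsection{Point-scatterer data on a limited aperture}

Let $S_{\rm ap}\subset\mathbb Z^2$ index the points of a Cartesian frequency
grid that the aperture can reach. On this grid, the Born data of $s$ planar
point scatterers take the form
\begin{equation}\label{eq:data}
 x_k=\sum_{j=1}^s\widetilde c_j\,z_{1,j}^{k_1}z_{2,j}^{k_2},
 \qquad \widetilde c_j\ne0,\quad |z_{1,j}|=|z_{2,j}|=1,
\end{equation}
where the phases of $z_{1,j},z_{2,j}$ encode the $j$th location
\cite[(3.1)]{LiLuYou}. Nothing else about the physical model will be used.

\subsection{Admissible pencils and completion programs}

Fix nonempty finite sets $A,B\subset\mathbb Z^2$ with $S=A+B\subset S_{\rm ap}$,
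and regard $\vect x$ as an element of $\C^S$. Put $N=|S|$ and
$n=\min\{|A|,|B|\}$, and note that $|A|,|B|\le N$. For $k\in S$, let $w(k)$
count the pairs $(\alpha,\beta)\in A\times B$ with $\alpha+\beta=k$, so that
$1\le w(k)\le n$. The Hankel lift and the fiber average are
\[
 [\calH\vect u]_{\alpha,\beta}=u_{\alpha+\beta},
 \qquad
 [\calH^\dagger\tens M]_k=\frac1{w(k)}\sum_{\alpha+\beta=k}M_{\alpha,\beta}.
\]
By \eqref{eq:data},
\begin{equation}\label{eq:factor}
 \tens M_\star:=\calH\vect x
 =\tens V_A\operatorname{diag}(\widetilde c_1,\dots,\widetilde c_s)\tens V_B^T,
 \qquad
 [\tens V_C]_{\gamma,j}=z_{1,j}^{\gamma_1}z_{2,j}^{\gamma_2}\quad(\gamma\in C).
\end{equation}
Exact observations on $\Omega\subset S$ lead to the program
\begin{equation}\label{eq:exact-program}
 \min_{\vect u\in\C^S}\norm{\calH\vect u}_*
 \quad\text{subject to}\quad\calP_\Omega\vect u=\calP_\Omega\vect x.
\end{equation}
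For observations $\vect y$ with
$\norm{\calP_\Omega(\vect y-\vect x)}_2\le\varepsilon$, it is replaced by
\begin{equation}\label{eq:noisy-program}
 \min_{\vect u\in\C^S}\norm{\calH\vect u}_*
 \quad\text{subject to}\quad
 \norm{\calP_\Omega(\vect u-\vect y)}_2\le\varepsilon.
\end{equation}

\section{Aperture-pencil recovery theory}\label{sec:theory}

\subsection{Recovery parameters}

The hypotheses and parameters are those of \cite[Section~4.1]{LiLuYou}.

\begin{assumption}\label{ass}
The data satisfy \eqref{eq:data}, the matrices $\tens V_A,\tens V_B$ have rank
$s$, and $N\ge2$. Each $k\in S$ belongs to $\Omega$ independently with
probability $p\in(0,1]$.
\end{assumption}

The conditioning, balance, and fiber parameters are
\begin{equation}\label{eq:parameters}
 \mu_1=\max_{C\in\{A,B\}}\frac{|C|}{\lambda_{\min}(\tens V_C^*\tens V_C)},
 \qquad c_{A,B}=\frac Nn,
 \qquad
 \Gamma_{A,B}=\sup_{\tens M\ne0}
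 \frac{\norm{\calH^\dagger\tens M}_2^2}{\norm{\tens M}_{\infty,2}^2}.
\end{equation}
The seminorm $\norm{\calH^\dagger\tens M}_2$ is the one written
$\norm{\tens M}_{\mathcal G,2}$ in \cite{LiLuYou}. Taking
$\tens M=\calH\vect e_k$ shows that $\Gamma_{A,B}\ge1$. For a failure level
$\delta\in(0,1)$, we abbreviate
\[
 \nu=\frac{\mu_1s}{n},\qquad
 \kappa=\Gamma_{A,B}\,\nu=\frac{\Gamma_{A,B}\mu_1c_{A,B}s}{N},\qquad
 L=\lceil\log N\rceil,\qquad J=\lceil\log_2(N/\delta)\rceil.
\]

\subsection{Completion guarantees}

\begin{theorem}[Exact completion]\label{thm:exact}
Under Assumption~\ref{ass}, let $p\ge64\kappa LJ$. Then, with probability at
least $1-\delta$, the only minimizer of \eqref{eq:exact-program} is $\vect x$.
\end{theorem}

With a larger constant, the same sampling rate controls the effect of noise.

\begin{theorem}[Stable completion]\label{thm:stable}
Under Assumption~\ref{ass}, let $p\ge400\kappa LJ$. Then, with probability at
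least $1-2\delta$, for every $\vect y$ with
$\norm{\calP_\Omega(\vect y-\vect x)}_2\le\varepsilon$, every minimizer
$\widehat{\vect x}$ of \eqref{eq:noisy-program} satisfies
\[
 \norm{\calH(\widehat{\vect x}-\vect x)}_2
 \le\norm{\calH(\widehat{\vect x}-\vect x)}_F
 \le\frac{32}{p}\sqrt{snJ}\,\varepsilon.
\]
\end{theorem}

\begin{remark}[The original statements]
Take $\delta=N^{-10}/2$. Since $N\ge2$, we have $L\le2\log N$ and
$J\le13\log_2N\le19\log N$. Thus the condition
\[
 p\ge\frac{C_2\Gamma_{A,B}\mu_1c_{A,B}s\log^2N}{N},\qquad C_2=15200,
\]
implies the hypotheses of both theorems. Each conclusion then holds with
probability at least $1-N^{-10}$, and the noisy error is at most
$140\,p^{-1}\sqrt{s\min\{|A|,|B|\}\log N}\,\varepsilon$. These are
Theorems~4.4 and~4.5 of \cite{LiLuYou}.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

Exact completion on a general pencil follows from one contraction estimate, taken
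in expectation and in the Euclidean norm. The exponential model enters only
through the row norms of the singular-vector matrices of $\tens M_\star$, and the
dimension of the lattice plays no role. The localization and pencil-design
corollaries of \cite{LiLuYou} use the two completion theorems only through their
statements, so they carry over unchanged. We have not tried to remove a logarithm
from the sampling rate, as was done for unstructured matrices in
\cite{Hariri,YanEtAl}.

\appendix
\section{Proofs}\label{app:proofs}

The matrix $\tens P_k=\calH\vect e_k$ has $w(k)$ entries equal to one, at most
one in each row and column, and zeros elsewhere. In particular,
$\norm{\tens P_k}_2=1$. Take a compact SVD
$\tens M_\star=\tens U\tens\Sigma\tens V^*$. The orthogonal projectors onto the
tangent space $T$ at $\tens M_\star$ and onto its complement are given by
\[
 \calP_{T^\perp}\tens M
 =(\tens I-\tens U\tens U^*)\tens M(\tens I-\tens V\tens V^*),
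 \qquad \calP_T=\calI-\calP_{T^\perp}.
\]
Define a vector and a linear map on $\C^S$ by
\[
 \vect g=\calH^\dagger(\tens U\tens V^*),\qquad
 \calK=\calH^\dagger\calP_T\calH.
\]
To $\vect h\in\C^S$ we attach the linear functional
\[
 \ell_{\vect h}(\vect v)=\inner{\calH\vect h}{\calH\vect v}
 =\sum_{k\in S}w(k)\overline{h_k}v_k.
\]
Summing along fibers gives
\begin{equation}\label{eq:pairing}
 \inner{\calH\vect h}{\tens M}=\ell_{\vect h}(\calH^\dagger\tens M)
 \qquad\text{for every matrix }\tens M.
\end{equation}
Finally, let
\[
 \calD=\{\vect h\in\C^S:
 \norm{\calP_{T^\perp}\calH\vect h}_*\le|\ell_{\vect h}(\vect g)|\}.
\]
This set is deterministic and closed under scalar multiplication.

\subsection{Technical lemmas}

We need three facts, whose proofs are in Section~\ref{sec:lemma-proofs}. The
first is a variant of estimates in \cite[Lemmas~A.3 and~A.4]{LiLuYou}. Its last
inequality is used only for noisy data.

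\begin{lemma}\label{lem:norms}
We have $\norm{\vect g}_2^2\le\kappa$. For every $k\in S$, we have
$\norm{\calK\vect e_k}_2^2\le2\kappa$ and
$\norm{\calP_T\tens P_k}_F^2\le2\nu w(k)$.
\end{lemma}

The second restates the subgradient inequality for the nuclear norm.

\begin{lemma}\label{lem:descent}
If $\norm{\calH(\vect x+\vect h)}_*\le\norm{\calH\vect x}_*$, then
$\vect h\in\calD$. For all $\vect h\in\calD$ and $\vect v\in\C^S$,
\begin{equation}\label{eq:descent}
 |\ell_{\vect h}(\vect v)|\le|\ell_{\vect h}(\calK\vect v)|
 +\norm{\calH\vect v}_2\,|\ell_{\vect h}(\vect g)|.
\end{equation}
\end{lemma}

The third contains a weak form of the noncommutative Khintchine inequality
\cite{Tomczak,Buchholz}, combined with symmetrization as in \cite{Rudelson}.

\begin{lemma}\label{lem:moments}
If $\vect\eta\in\C^S$ has independent, bounded, mean-zero coordinates, then
\[
 \E\norm{\calK\vect\eta}_2^2\le2\kappa\,\E\norm{\vect\eta}_2^2,
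 \qquad
 \E\norm{\calH\vect\eta}_2^2\le6L\,\E\norm{\vect\eta}_2^2.
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:proof-exact}

\begin{proof}
Realize $\Omega$ as the union of $J$ independent Bernoulli sets
$\Omega_1,\dots,\Omega_J$ of rate
\[
 r=1-(1-p)^{1/J}\ge p/J\ge64\kappa L.
\]
For $0\le j\le J$ and $\vect v\in\C^S$, define
\[
 \calD_j=\Bigl\{\vect h\in\calD:\ \calP_{\Omega_i}\vect h=0\
 (1\le i\le j),\quad\sum_{k\in S}|\ell_{\vect h}(\vect e_k)|\le1\Bigr\},
 \qquad
 f_j(\vect v)=\sup_{\vect h\in\calD_j}|\ell_{\vect h}(\vect v)|.
\]
We claim that
\begin{equation}\label{eq:halving}
 \E f_j(\vect v)\le2^{-j}\norm{\vect v}_2
 \qquad\text{for every deterministic }\vect v\in\C^S.
\end{equation}
For $j=0$, the normalization gives
$f_0(\vect v)\le\max_k|v_k|\le\norm{\vect v}_2$. Let $j\ge1$, assume the claim
for $j-1$, and set
\begin{equation}\label{eq:eta}
 \vect\eta=\vect v-r^{-1}\calP_{\Omega_j}\vect v.
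\end{equation}
The coordinates of $\vect\eta$ are independent and have mean zero, and
$\E|\eta_k|^2\le|v_k|^2/r$. Every $\vect h\in\calD_j$ vanishes on $\Omega_j$, so
$\ell_{\vect h}(\vect v)=\ell_{\vect h}(\vect\eta)$. Since
$\calD_j\subset\calD_{j-1}$, inequality \eqref{eq:descent} applied to
$\vect\eta$ gives
\[
 f_j(\vect v)\le f_{j-1}(\calK\vect\eta)
 +\norm{\calH\vect\eta}_2\,f_{j-1}(\vect g).
\]
The function $f_{j-1}$ is independent of $\Omega_j$. We may therefore condition
on $\Omega_j$ and apply the induction hypothesis to both terms. By
Lemmas~\ref{lem:norms} and~\ref{lem:moments},
\[
 \E f_j(\vect v)
 \le2^{1-j}\bigl(\E\norm{\calK\vect\eta}_2
 +\sqrt\kappa\,\E\norm{\calH\vect\eta}_2\bigr)
 \le2^{1-j}\,\frac{\sqrt{2\kappa}+\sqrt{6\kappa L}}{\sqrt r}\,\norm{\vect v}_2
 \le2^{-j}\norm{\vect v}_2,
\]
because $\sqrt2+\sqrt6<4$ and $r\ge64\kappa L$. This proves \eqref{eq:halving}.

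Suppose that $\vect x$ is not the unique minimizer of \eqref{eq:exact-program}.
By Lemma~\ref{lem:descent}, some nonzero $\vect h\in\calD$ vanishes on $\Omega$.
Rescale it so that $\sum_k|\ell_{\vect h}(\vect e_k)|=\sum_kw(k)|h_k|=1$. Then
$\vect h\in\calD_J$, and hence $\sum_kf_J(\vect e_k)\ge1$. By Markov's inequality
and \eqref{eq:halving}, this has probability at most $N2^{-J}\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:stable}}

\begin{proof}
We first bound the normal component by repeating the induction. Use the same
batches, now with $r\ge p/J\ge400\kappa L$, and set
\[
 \theta=\sqrt{\frac{r}{32s}},\qquad
 \rho_k=\sqrt{1+\frac{\kappa w(k)}s},\qquad
 \norm{\vect v}_\rho^2=\sum_{k\in S}\rho_k^2|v_k|^2
 =\norm{\vect v}_2^2+\frac\kappa s\norm{\calH\vect v}_F^2.
\]
The map $\calA=\calH\calH^\dagger$ is the orthogonal projector onto the range of
$\calH$. Since $\norm{\tens U\tens V^*}_F^2=s$ and $\nu\le\kappa$,
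Lemma~\ref{lem:norms} gives
\begin{equation}\label{eq:weighted}
 \norm{\vect g}_\rho^2\le2\kappa,\qquad
 \norm{\calK\vect e_k}_\rho^2\le2\kappa\rho_k^2.
\end{equation}
Redefine $\calD_j$ as the set of $\vect h\in\calD$ such that
\[
 \norm{\calH\calP_{\Omega_i}\vect h}_F\le\theta|\ell_{\vect h}(\vect g)|
 \quad(1\le i\le j),\qquad
 \sum_{k\in S}|\ell_{\vect h}(\vect e_k/\rho_k)|\le1,
\]
and define $f_j$ from $\calD_j$ as before. We claim that
$\E f_j(\vect v)\le2^{-j}\norm{\vect v}_\rho$. For $j=0$, we have
$f_0(\vect v)\le\max_k\rho_k|v_k|\le\norm{\vect v}_\rho$. For $j\ge1$, take
$\vect\eta$ from \eqref{eq:eta}. Then
$\ell_{\vect h}(\vect v-\vect\eta)
=r^{-1}\inner{\calH\calP_{\Omega_j}\vect h}{\calH\calP_{\Omega_j}\vect v}$, so
Cauchy--Schwarz and \eqref{eq:descent} give
\[
 f_j(\vect v)\le f_{j-1}(\calK\vect\eta)
 +\Bigl(\norm{\calH\vect\eta}_2
 +\frac\theta r\norm{\calH\calP_{\Omega_j}\vect v}_F\Bigr)f_{j-1}(\vect g).
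\]
By independence of the coordinates, \eqref{eq:weighted}, and
Lemma~\ref{lem:moments},
\begin{gather*}
 \E\norm{\calK\vect\eta}_\rho^2
 =\sum_k\E|\eta_k|^2\,\norm{\calK\vect e_k}_\rho^2
 \le\frac{2\kappa}r\norm{\vect v}_\rho^2,\qquad
 \E\norm{\calH\vect\eta}_2^2\le\frac{6L}r\norm{\vect v}_\rho^2,\\
 \E\norm{\calH\calP_{\Omega_j}\vect v}_F^2=r\norm{\calH\vect v}_F^2
 \le\frac{rs}\kappa\norm{\vect v}_\rho^2.
\end{gather*}
Conditioning on $\Omega_j$ and using the claim for $j-1$, we obtain
\[
 \E f_j(\vect v)\le2^{1-j}\Bigl(\frac{\sqrt{2\kappa}+\sqrt{12\kappa L}}{\sqrt r}
 +\theta\sqrt{\frac{2s}r}\Bigr)\norm{\vect v}_\rho
 \le2^{1-j}\Bigl(\frac14+\frac14\Bigr)\norm{\vect v}_\rho,
\]
which proves the claim. If $\calD_J\ne\{0\}$, rescaling shows that
$\sum_kf_J(\vect e_k/\rho_k)\ge1$, and this has probability at most
$N2^{-J}\le\delta$. Otherwise, every nonzero $\vect h\in\calD$ violates one of
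the $J$ batch constraints, and therefore
\begin{equation}\label{eq:normal}
 \norm{\calP_{T^\perp}\calH\vect h}_*\le|\ell_{\vect h}(\vect g)|
 \le\sqrt{32sJ/p}\;\norm{\calH\calP_\Omega\vect h}_F
 \qquad\text{for all }\vect h\in\calD.
\end{equation}

The tangent component is treated in the standard way
\cite{CandesPlan,LiLuYou}. We use the matrix Bernstein inequality
\cite[Theorem~1.4]{Tropp}: if $\mathcal X_k$ are finitely many independent
mean-zero self-adjoint operators in dimension $d$, with
$\mathcal X_k\preceq R\calI$ and $\sum_k\E\mathcal X_k^2\preceq\sigma^2\calI$,
then
\[
 \mathbb P\Bigl\{\lambda_{\max}\Bigl(\sum_k\mathcal X_k\Bigr)\ge t\Bigr\}
 \le d\exp\Bigl(-\frac{t^2/2}{\sigma^2+Rt/3}\Bigr),\qquad t\ge0.
\]
The matrices $\tens G_k=\tens P_k/\sqrt{w(k)}$ form an orthonormal basis of the
range of $\calA$. Define operators on $T$ by
$\mathcal Y_k\tens X=\inner{\tens G_k}{\tens X}\calP_T\tens G_k$. Then
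$\sum_k\mathcal Y_k\preceq\calI$, and $0\preceq\mathcal Y_k\preceq2\nu\calI$ by
Lemma~\ref{lem:norms}. The inequality thus applies to
$\mathcal X_k=(1-p^{-1}\mathbf 1_{\{k\in\Omega\}})\mathcal Y_k$ with
$R=\sigma^2=2\nu/p$, $d\le N^2$, and $t=1/2$. The exceptional probability is at
most
\[
 N^2e^{-3p/(56\nu)}\le N^2e^{-21J}\le(N2^{-J})^2\le\delta.
\]
Let $\calA_\Omega$ be the orthogonal projector onto the span of
$\{\tens G_k:k\in\Omega\}$. Outside the exceptional event,
$\norm{\calA\tens X}_F^2-p^{-1}\norm{\calA_\Omega\tens X}_F^2
\le\frac12\norm{\tens X}_F^2$ for all $\tens X\in T$. In terms of the orthogonal
projector $\Pi=\calI-\calA+\calA_\Omega$, this yields
\begin{equation}\label{eq:tangent}
 \tfrac12\norm{\tens X}_F^2
 \le\norm{(\calI-\calA)\tens X}_F^2+p^{-1}\norm{\calA_\Omega\tens X}_F^2
 \le p^{-1}\norm{\Pi\tens X}_F^2,\qquad\tens X\in T.
\end{equation}

With probability at least $1-2\delta$, both \eqref{eq:normal} and
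\eqref{eq:tangent} hold. On this event, put
$\vect h=\widehat{\vect x}-\vect x$ and $\tens E=\calH\vect h$. Since $\vect x$
is feasible, $\vect h\in\calD$ by Lemma~\ref{lem:descent}, and
$\norm{\calP_\Omega\vect h}_2\le2\varepsilon$. Hence
\[
 a:=\norm{\Pi\tens E}_F=\norm{\calH\calP_\Omega\vect h}_F
 \le2\sqrt n\,\varepsilon,
 \qquad
 b:=\norm{\calP_{T^\perp}\tens E}_F\le\sqrt{32sJ/p}\;a.
\]
Applying \eqref{eq:tangent} to $\tens X=\tens E-\calP_{T^\perp}\tens E$, we
conclude that
\[
 \norm{\tens E}_F\le\sqrt{2/p}\,(a+b)+b
 \le\bigl(\sqrt2+8+\sqrt{32}\bigr)\frac{\sqrt{sJ}}p\,a
 \le\frac{32}p\sqrt{snJ}\,\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proofs of the technical lemmas}\label{sec:lemma-proofs}

\subsubsection{Proof of Lemma~\ref{lem:norms}}

\begin{proof}
By \eqref{eq:factor}, the projector $\tens U\tens U^*$ equals
$\tens V_A(\tens V_A^*\tens V_A)^{-1}\tens V_A^*$. The entries of $\tens V_A$
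have modulus one, so the diagonal entries of this projector are at most
$s/\lambda_{\min}(\tens V_A^*\tens V_A)\le\nu$. The same holds for
$\tens V\tens V^*$, with $\overline{\tens V_B}$ in place of $\tens V_A$. Thus all
rows of $\tens U$ and $\tens V$ have squared norm at most $\nu$. It follows that
$\norm{\tens U\tens V^*}_{\infty,2}^2\le\nu$, and \eqref{eq:parameters} gives
$\norm{\vect g}_2^2\le\kappa$.

Next, write
\[
 \calP_T\tens P_k
 =\tens U\tens U^*\tens P_k(\tens I-\tens V\tens V^*)+\tens P_k\tens V\tens V^*
 =(\tens I-\tens U\tens U^*)\tens P_k\tens V\tens V^*+\tens U\tens U^*\tens P_k.
\]
In the first decomposition, row $\alpha$ of the first term has norm at most
$\norm{\vect e_\alpha^*\tens U}_2\le\sqrt\nu$. Row $\alpha$ of the second term is
zero or a row of $\tens V\tens V^*$, so its norm is also at most $\sqrt\nu$. These
two rows are orthogonal. The second decomposition treats the columns in the same
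way. Hence $\norm{\calP_T\tens P_k}_{\infty,2}^2\le2\nu$, and
\eqref{eq:parameters} gives $\norm{\calK\vect e_k}_2^2\le2\kappa$. The same
orthogonality gives
$\norm{\calP_T\tens P_k}_F^2
\le\norm{\tens U^*\tens P_k}_F^2+\norm{\tens P_k\tens V}_F^2\le2\nu w(k)$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:descent}}

\begin{proof}
Put $\tens E=\calH\vect h$, and take a compact SVD
$\calP_{T^\perp}\tens E=\tens U_1\tens\Sigma_1\tens V_1^*$, with empty factors if
this matrix is zero. Since $\tens U^*\tens U_1=0$ and $\tens V^*\tens V_1=0$, the
matrix $\tens F=\tens U\tens V^*+\tens U_1\tens V_1^*$ has spectral norm one. By
norm duality and \eqref{eq:pairing},
\[
 \norm{\tens M_\star+\tens E}_*
 \ge\operatorname{Re}\inner{\tens M_\star+\tens E}{\tens F}
 =\norm{\tens M_\star}_*+\operatorname{Re}\ell_{\vect h}(\vect g)
 +\norm{\calP_{T^\perp}\tens E}_*.
\]
This proves the first assertion. Splitting $\calH\vect v$ along $T$ and
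$T^\perp$ and using \eqref{eq:pairing} again, we get
\[
 \ell_{\vect h}(\vect v)=\ell_{\vect h}(\calK\vect v)
 +\inner{\calP_{T^\perp}\tens E}{\calH\vect v}.
\]
The last term has modulus at most
$\norm{\calP_{T^\perp}\tens E}_*\norm{\calH\vect v}_2$, so \eqref{eq:descent}
follows from the definition of $\calD$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:moments}}

\begin{proof}
The cross terms have mean zero, so
$\E\norm{\calK\vect\eta}_2^2=\sum_k\E|\eta_k|^2\,\norm{\calK\vect e_k}_2^2$.
Lemma~\ref{lem:norms} now gives the first bound.

For the second, fix $\vect a\in\C^S$ and let
$\tens Z=\sum_k\sigma_ka_k\tens P_k$, where the $\sigma_k$ are independent
uniform signs. Expand $\tr(\tens Z^*\tens Z)^L$ as a sum over
$(k_1,\dots,k_{2L})\in S^{2L}$. A term has mean zero unless its $2L$ positions can
be split into pairs carrying equal indices. Moreover,
$|\tr(\tens P_{k_1}^*\tens P_{k_2}\cdots\tens P_{k_{2L-1}}^*\tens P_{k_{2L}})|
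\le|B|\le N$. The terms compatible with a given pairing therefore have total
modulus at most $N\norm{\vect a}_2^{2L}$. The number of pairings is
$1\cdot3\cdots(2L-1)\le L^L$, by the arithmetic--geometric mean inequality. Thus
\[
 \E\norm{\tens Z}_2^2\le\bigl(\E\tr(\tens Z^*\tens Z)^L\bigr)^{1/L}
 \le N^{1/L}L\norm{\vect a}_2^2\le3L\norm{\vect a}_2^2.
\]
Let $\vect\eta'$ be an independent copy of $\vect\eta$. Multiplying the
coordinates of $\vect\eta-\vect\eta'$ by independent uniform signs does not change
its law. Jensen's inequality, followed by the last estimate conditionally on
$\vect a=\vect\eta-\vect\eta'$, gives
\[
 \E\norm{\calH\vect\eta}_2^2\le\E\norm{\calH(\vect\eta-\vect\eta')}_2^2
 \le3L\,\E\norm{\vect\eta-\vect\eta'}_2^2
 =6L\,\E\norm{\vect\eta}_2^2.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{Buchholz}
A.~Buchholz.
Operator Khintchine inequality in non-commutative probability.
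\emph{Math. Ann.}, 319:1--16, 2001.

\bibitem{CLMW}
E.~J. Cand\`es, X.~Li, Y.~Ma, and J.~Wright.
Robust principal component analysis?
\emph{J. ACM}, 58(3), Article 11, 2011.

\bibitem{CandesPlan}
E.~J. Cand\`es and Y.~Plan.
Matrix completion with noise.
\emph{Proc. IEEE}, 98:925--936, 2010.

\bibitem{CandesRecht}
E.~J. Cand\`es and B.~Recht.
Exact matrix completion via convex optimization.
\emph{Found. Comput. Math.}, 9:717--772, 2009.

\bibitem{CRPW}
V.~Chandrasekaran, B.~Recht, P.~A. Parrilo, and A.~S. Willsky.
The convex geometry of linear inverse problems.
\emph{Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{Chen}
Yudong Chen.
Incoherence-optimal matrix completion.
\emph{IEEE Trans. Inform. Theory}, 61:2909--2923, 2015.

\bibitem{ChenChi}
Yuxin Chen and Yuejie Chi.
Robust spectral compressed sensing via structured matrix completion.
\emph{IEEE Trans. Inform. Theory}, 60:6576--6601, 2014.

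\bibitem{ColtonKress}
D.~Colton and R.~Kress.
\emph{Inverse Acoustic and Electromagnetic Scattering Theory}.
Springer, fourth edition, 2019.

\bibitem{FuchsEtAl}
T.~Fuchs, D.~Gross, P.~Jung, F.~Krahmer, R.~Kueng, and D.~St\"oger.
Proof methods for robust low-rank matrix recovery.
arXiv:2106.04382, 2021.

\bibitem{Gross}
D.~Gross.
Recovering low-rank matrices from few coefficients in any basis.
\emph{IEEE Trans. Inform. Theory}, 57:1548--1566, 2011.

\bibitem{Hariri}
E.~Hariri.
Optimal matrix completion.
arXiv:2611.40571, 2026.

\bibitem{LiLuYou}
J.~Li, X.~Lu, and J.~You.
Off-grid point-scatterer localization from sparse limited-aperture data via
Hankel completion.
arXiv:2609.08665, 2026.

\bibitem{Recht}
B.~Recht.
A simpler approach to matrix completion.
\emph{J. Mach. Learn. Res.}, 12:3413--3430, 2011.

\bibitem{Rudelson}
M.~Rudelson.
Random vectors in the isotropic position.
\emph{J. Funct. Anal.}, 164:60--72, 1999.

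\bibitem{Tomczak}
N.~Tomczak-Jaegermann.
The moduli of smoothness and convexity and the Rademacher averages of the trace
classes $S_p$ $(1\le p<\infty)$.
\emph{Studia Math.}, 50:163--182, 1974.

\bibitem{Tropp}
J.~A. Tropp.
User-friendly tail bounds for sums of random matrices.
\emph{Found. Comput. Math.}, 12:389--434, 2012.

\bibitem{TroppBowling}
J.~A. Tropp.
Convex recovery of a structured signal from independent random linear
measurements.
arXiv:1405.1102, 2014.

\bibitem{YanEtAl}
H.~Yan, Y.~Cao, Y.~Tong, Q.~Zhang, C.~Lu, X.~Hu, and B.~Zhou.
Achieving order-optimal matrix completion via nuclear norm minimization.
arXiv:2612.05894, 2026.

\bibitem{YeKimJinLee}
J.~C. Ye, J.~M. Kim, K.~H. Jin, and K.~Lee.
Compressive sampling using annihilating filter-based low-rank interpolation.
arXiv:1511.08975, 2015.

\end{thebibliography}

\end{document}
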